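# Graphical Models and Kinematic Width: A Dichotomy for Planar Point Pattern Matching

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines which distance-based graphical models allow efficient approximate point pattern matching in the plane. A fixed connected graph specifies the distances of a template that should be preserved, up to jitter, in a scene of $S$ points. We define the *kinematic width* $w$ of the graph like treewidth, except that a bag is charged for its degrees of freedom instead of its vertices. We prove two results. First, in $\mathbb R^d$, the matching cost can be minimized within a factor $1+\varepsilon$ in time $O(S^{w-d+1})$, up to a polynomial in the bit length of the coordinates. This holds for templates outside a closed null set, with constants depending on the graph, on $\varepsilon$ and on the conditioning of the template. Second, in the plane and under the Exponential Time Hypothesis, constant-factor approximation requires an exponent $\Omega(\sqrt w/\log^{5/2}w)$, for every graph of large width and on every open set of templates. Under that hypothesis, a class of models for the plane therefore has a bounded matching exponent if and only if it has bounded kinematic width.

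**Index Terms**—Point pattern matching, graphical models, graph rigidity, treewidth, junction tree algorithm.

## 1 Introduction

Caetano, Caelli, Schuurmans, and Barone [1] connected inference in graphical models with the rigidity of graphs. They showed that, without noise, a fully connected matching model can be replaced by a globally rigid $k$-tree, on which the junction tree algorithm is efficient. Here we ask the general question behind their construction: once jitter is present, which graphs give tractable matching models?

### 1.1 Problem Description and Related Problems

We are given a template, a graph on its points, and a scene. The task is to map the template into the scene so that the edge lengths change as little as possible. A complete graph describes a rigid object. Sparser graphs can describe objects that bend or articulate. We regard the graph as fixed and study the exponent of the scene size in the running time.

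For arbitrary pairwise potentials, this exponent is governed by treewidth, under standard complexity assumptions [8], [9], [10]. Distance potentials are far from arbitrary. The complete graph has the largest possible treewidth, yet it describes one of the easiest matching problems.

### 1.2 Potential Applications

Models of deformable shapes are usually given small treewidth so that dynamic programming applies [3], [4]. Our algorithm also gives a small exponent for models with large rigid parts, and for densely coupled mechanisms with few degrees of freedom. Our lower bound identifies the models in the plane for which no algorithm can do so.

### 1.3 Related Literature

The models of [1], and the smaller models of McAuley, Caetano, and Barbosa [2], have guarantees for noiseless rigid matching. Approximate matching under rigid motions takes time about $S^d$ [5], [6]. Stability under noise is known for lateration graphs when the correspondence is given [7]. These results concern rigid patterns.

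The closest results in form are the theorems of Grohe [8] and Marx [9] on treewidth, and Marx's theorem on submodular width [11], which also charges bags by a submodular function. Their reductions choose the constraints freely. In our problem the constraints are fixed by geometry, and a reduction can choose only points. We know of no earlier characterization of tractability for these models.

### 1.4 The Proposed Technique

The algorithm rests on a count. A set of vertices with few degrees of freedom has few approximate placements in a scene, however many vertices it contains. The junction tree algorithm needs only these placements.

The converse is the main work. From large kinematic width in the plane, we obtain many vertices between which infinitesimal motions can carry independent signals. We first exhibit these signals for degenerate edge directions. We then extract a consequence that survives for generic directions, and use it to encode satisfiability in tiny displacements of a template.

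## 2 Point Matching as a MAP Problem

Let $G=(V,E)$ be a connected simple graph with $T\ge3$ vertices. A template is a configuration $p\in(\mathbb R^d)^V$, and a scene is a set $\mathcal S\subset\mathbb R^d$ of $S$ points. Both are inputs, with rational coordinates of at most $b$ bits. With the Gaussian potentials of [1], the maximum a posteriori (MAP) assignment is the map $f:V\to\mathcal S$ minimizing

$$U(f)=\sum_{uv\in E}\big(|p_u-p_v|-|f(u)-f(v)|\big)^2. \tag{1}$$

No assumption is made on the scene or on the amount of jitter. An approximation within a factor $c$ is a map with $U(f)\le c\min U$. Hidden constants may depend on $d$, $G$, the factor, and the set of permitted templates, except where they are called absolute.

Our lower bound assumes the Exponential Time Hypothesis (ETH). By [12], ETH gives an absolute constant $c_0>0$ such that 3-SAT with $m$ clauses cannot be solved in time $O(2^{c_0m})$. All algorithms are deterministic.

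## 3 The Width of a Model

A *flex* of $p$ is an assignment of velocities $x\in(\mathbb R^d)^V$ such that

$$\langle p_u-p_v,\;x_u-x_v\rangle=0\qquad(uv\in E). \tag{2}$$

Flexes form a vector space $F(p)$, which includes the infinitesimal rigid motions. Take $p$ generic, that is, with algebraically independent coordinates. For $B\subseteq V$, let $\rho(B)$ be the dimension of the restriction of $F(p)$ to $B$. This is the number of degrees of freedom of $B$, and it does not depend on the generic $p$.

A tree decomposition of $G$ is a tree of vertex sets, called bags, such that every edge lies in a bag and the bags containing any vertex form a subtree.

**Definition 1 (kinematic width).** *The kinematic width $w_d(G)$ is the minimum, over tree decompositions of $G$, of the largest value of $\rho$ on a bag.*

Clearly $w_d(G)\le\min\{d(\operatorname{tw}(G)+1),\rho(V)\}$, where tw denotes treewidth. The width can be much smaller than both terms. It can also increase when edges are deleted. Appendix B gives examples.

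Throughout, $E_0\subseteq E$ is a fixed maximal set of edges whose equations (2) are generically independent. For generic $p$, these equations define $F(p)$. The graph $(V,E_0)$ is connected, since otherwise a translation of one component would satisfy them and violate (2).

## 4 Inference

Let $\varphi(z)=(|z_u-z_v|^2)_{uv\in E_0}$ and $\mathcal C(p)=\{z:\varphi(z)=\varphi(p)\}$. Call $p$ *regular* if the derivative of $\varphi$ is surjective at every point of $\mathcal C(p)$.

Regular templates form an open set of full measure. Indeed, $\varphi$ is proper modulo translations, so its critical values form a closed set, which is null by Sard's theorem. The preimage of this set is null because $\varphi$ is a submersion almost everywhere.

Fix a compact set $\mathcal K$ of regular templates. We measure distances between configurations in the maximum norm.

**Lemma 1.** *There is a constant $C$ such that, for $p\in\mathcal K$, every configuration $z$ is within $C\sqrt{U(z)}$ of $\mathcal C(p)$.*

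**Proof.** See Appendix A. □

Fix a constant $K\ge2$ and consider the dyadic grid of side $h$. A *state* of a nonempty bag $B$ assigns to each of its vertices the center of a cell containing a scene point, so that the resulting tuple is within $Kh$ of the restriction $\mathcal C(p)|_B$.

**Lemma 2.** *For $p\in\mathcal K$ and every $h$, the bag $B$ has $O(S^{\rho(B)-d+1})$ states.*

**Proof.** See Appendix A. □

This leads to a coarse-to-fine dynamic program, in the spirit of [13].

**Algorithm 1.** Fix a tree decomposition attaining $w_d(G)$. For $h$ decreasing through powers of two from $2^{\Theta(b)}$ to $2^{-\Theta(b)}$:

1. Compute the states of each bag by refining those of the previous grid.
2. Minimize (1) over consistent choices of states with the junction tree algorithm.
3. Replace each chosen center by a scene point in its cell.

Return the best map found.

**Theorem 1.** *Fix $d$, $G$, $\varepsilon>0$, and a compact set $\mathcal K$ of regular templates. For $p\in\mathcal K$, the cost (1) can be minimized within a factor $1+\varepsilon$ in time $O(S^{w_d(G)-d+1}b^{O(1)})$. The same holds for minimization over one-to-one maps.*

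**Proof.** See Appendix A. □

## 5 Optimality of the Width

From now on $d=2$ and $w=w_2(G)$.

### 5.1 Generic Directions

The equation of an edge depends only on its direction. Given vectors $\theta=(\theta_e)_{e\in E_0}$, let $F(\theta)$ be the common kernel of the *edge rows* $\langle\theta_{uv},x_u-x_v\rangle$. A *slider* at $v$ with direction $\nu$ is the row $\langle\nu,x_v\rangle$. We use two standard observations [17], [18].

**(D1)** Templates realize an open set of slopes for the edges of $E_0$. In particular, these slopes are algebraically independent for generic $p$. To see this, differentiate the edge angles. Up to row scaling and a quarter turn of all velocities, the result is the system (2) for $E_0$, which has full row rank.

**(D2)** Suppose that a row lies in the span of some other rows, and that its slope $t$ is transcendental over the field generated by their coefficients. Then the same row with any direction lies in that span. Indeed, write the row as $\alpha+t\beta$. On each solution of the other rows over that field, $\alpha$ and $\beta$ must both vanish.

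### 5.2 Cuts and Well-Linked Sets

Take $p$ generic and $F=F(p)$. For $X\subseteq V$, let $L_X\subseteq F^*$ be the span of the velocity coordinates at vertices of $X$, so that $\dim L_X=\rho(X)$. With $\bar X=V\setminus X$, put

$$\Gamma(X)=L_X\cap L_{\bar X},\qquad \lambda(X)=\dim\Gamma(X)=\rho(X)+\rho(\bar X)-\rho(V).$$

A vertex $v$ is *fixed* by the cut $(X,\bar X)$ if $L_{\{v\}}\subseteq\Gamma(X)$.

**Lemma 3.** *The space $\Gamma(X)$ is spanned by the forms $\xi_{uv}(x)=\langle p_u-p_v,x_u\rangle$ of the edges $uv\in E_0$ crossing the cut. At most $\lambda(X)$ edges of $G$ cross the cut and have no fixed endpoint.*

**Proof.** See Appendix A. □

The next lemma adapts the usual passage from large width to a well-linked set [20].

**Lemma 4.** *If $k\ge2$ is an integer and $w>9k$, there is a set $Z\subseteq V$ with $|Z|\ge(k-1)/2$ such that*

$$\lambda(X)\ge\min(|Z\cap X|,|Z\setminus X|)\quad\text{for all }X\subseteq V.$$

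**Proof.** See Appendix A. □

### 5.3 Wires

Large values of $\lambda$ say that much information crosses a cut, but that information may be mixed among many vertices. We need to separate it. A *wire* between $u$ and $v$ in $F(\theta)$ is a linear form that equals both $\langle\nu,x_u\rangle$ and $\langle\nu,x_v\rangle$ on $F(\theta)$, for some rational $\nu$.

**Lemma 5.** *Let $A,B\subseteq V$ be disjoint, and suppose that $\lambda(X)\ge m$ whenever $A\subseteq X\subseteq\bar B$. Then there is a rational $\theta$ with independent edge rows such that $F(\theta)$ has at least $m/2$ linearly independent wires, whose endpoints form a matching between $A$ and $B$.*

**Proof.** See Appendix A. □

The proof uses Tutte's linking theorem [21] and Lovász's method of growing arborescences [22]. Its final count is of the kind used for nongeneric sliders in [19].

The directions in Lemma 5 need not come from any template, and perturbing them can destroy the wires. We therefore pass to a property that is stable under perturbation.

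Consider tuples $\mathbf x=(x^1,\dots,x^s)$ of velocity assignments. A rational linear form or homogeneous linear equation is *local* if it involves only $\mathbf x_v=(x_v^1,\dots,x_v^s)$ for one vertex $v$. Given a set of local equations and templates $\mathbf z=(z^1,\dots,z^s)$, let $W(\mathbf z)$ be their solution space in $F(z^1)\times\dots\times F(z^s)$. Below, "generically" means outside the zero set of a nonzero polynomial.

**Lemma 6.** *There is an absolute $c_1>0$ with the following property. If $w$ is sufficiently large, there are integers $s,q$ with $q/s\ge c_1\sqrt w/\log^{5/2}w$, a set of local equations, and local forms $y_1,\dots,y_q$ such that:*

1. *Generically in $\mathbf z$, the map $(y_1,\dots,y_q):W(\mathbf z)\to\mathbb R^q$ is bijective.*
2. *Generically in $(\mathbf z,\mathbf z')$, and also generically on the diagonal $\mathbf z=\mathbf z'$, every product $y_a(\mathbf x)y_c(\mathbf x')$ on $W(\mathbf z)\times W(\mathbf z')$ is a sum over $v\in V$ of bilinear forms in $(\mathbf x_v,\mathbf x'_v)$. These forms are rational when the templates are.*

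**Proof.** See Appendix A. □

Thus each vertex sees only $2s$ numbers, while the vertices together can evaluate any quadratic form in $q$ independent quantities.

### 5.4 The Dichotomy

We can now state the main result.

**Theorem 2.** *Assume ETH. There are absolute constants $c>0$ and $w_0$ such that the following holds. Let $G$ be any connected graph with $w=w_2(G)\ge w_0$, and let $\mathcal U$ be any nonempty open set of templates in the plane. If (1) can be minimized within a constant factor for $p\in\mathcal U$ in time $O(S^\alpha b^{O(1)})$, then*

$$\alpha\ge c\,\frac{\sqrt w}{\log^{5/2}w}.$$

*The same holds for one-to-one maps.*

**Proof.** See Appendix A. □

**Corollary 1.** *Assume ETH. For a class $\mathcal G$ of connected graphs with at least three vertices, and for matching in the plane, the following are equivalent.*

1. *Kinematic width is bounded on $\mathcal G$.*
2. *For some $\alpha$, every $G\in\mathcal G$ admits $(1+\varepsilon)$-approximation in time $O(S^\alpha b^{O(1)})$, for every $\varepsilon>0$ and on every compact set of regular templates.*
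3. *For some $\alpha$, every $G\in\mathcal G$ admits constant-factor approximation in time $O(S^\alpha b^{O(1)})$ on some nonempty open set of templates.*

**Proof.** Theorem 1 gives $1\Rightarrow2$. Since the regular templates contain a closed ball, $2\Rightarrow3$. Theorem 2 gives $3\Rightarrow1$. □

## 6 Discussion and Future Work

These results concern the exponent of the scene size. The constants in Theorem 1 can grow rapidly with $T$, whereas the algorithm of [1] is linear in $T$. We make no claim about practical running times.

Two questions remain. The first is the gap between the exponents $w-1$ and roughly $\sqrt w$. The second is whether Theorem 2 holds in higher dimensions. Our proof uses the independence of edge directions in (D1) and Laman's theorem, both of which are special to the plane.

## 7 Conclusion

Under ETH, kinematic width plays for distance models in the plane the role that treewidth plays for arbitrary pairwise models. When it is bounded, a pruned junction tree algorithm approximates the MAP cost with a bounded exponent on regular templates. When it is unbounded, no algorithm does.

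## Appendix A

**Proof of Lemma 1.** Translate all configurations so that one chosen vertex is at the origin. The union of the sets $\mathcal C(p)$, $p\in\mathcal K$, is then compact, and $\varphi$ is a submersion on it. By the implicit function theorem and compactness, this union has a neighborhood $\mathcal N$ with the following property. If $z\in\mathcal N$ and $|\varphi(z)-\varphi(p)|$ is below a fixed threshold, then $z$ is within $O(|\varphi(z)-\varphi(p)|)$ of $\mathcal C(p)$.

If $U(z)$ is below a small constant, then $|\varphi(z)-\varphi(p)|=O(\sqrt{U(z)})$, and $z\in\mathcal N$ by properness. Otherwise, connectivity shows that $z$ has diameter $O(1+\sqrt{U(z)})=O(\sqrt{U(z)})$. It is then within that distance of a translate of $p$. □

**Proof of Lemma 2.** The set $\mathcal C(p)$ is a smooth manifold. At any of its points $z$, the derivative of the projection $\Pi_B$ onto $B$ has rank

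$$\operatorname{rank}\begin{pmatrix}D\varphi(z)\\ \Pi_B\end{pmatrix}-|E_0|\le\rho(B),$$

because the rank of this matrix is at most its generic value. So the semialgebraic set $\mathcal C(p)|_B$ has dimension at most $\rho(B)$.

Fix the center assigned to one vertex of $B$, in at most $S$ ways. Let $\mathcal D$ be the part of $\mathcal C(p)|_B$ in which that vertex lies exactly at this center. By translation invariance, $\dim\mathcal D\le\rho(B)-d$, and every state with this center is within $2Kh$ of $\mathcal D$.

Consider the $O(S)$ hyperplanes on which a coordinate of a vertex differs by exactly $2Kh$ from the corresponding coordinate of an occupied center. On each face of their arrangement, the set of tuples of occupied centers within distance $2Kh$ is constant and has size $O(1)$. A semialgebraic set of bounded description complexity and dimension $k$ meets $O(S^k)$ faces of such an arrangement [14]. The bound follows. □

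**Proof of Theorem 1.** On the coarsest grid, $O(1)$ cells are occupied. Replacing the cells of a state at scale $h/2$ by their parents gives a state at scale $h$, since $Kh/2+h/4\le Kh$. Hence it suffices to test the $O(1)$ refinements of each state. The distance test is a fixed semialgebraic condition on the tuple, $p$, and $h$. By quantifier elimination, it takes $O(1)$ arithmetic operations.

Messages between bags are computed by sorting their states on the shared vertices. Lemma 2 and $\log S=O(b)$ now give the running time. We evaluate costs to additive precision $h_{\min}^2$, where $h_{\min}$ is the finest scale.

Let $f^*$ be optimal and $u=\sqrt{U(f^*)}$. Every positive value of $\sqrt U$ on a map into the scene lies between $2^{-O(b)}$ and $2^{O(b)}$. Suppose that $u>0$, and take the least dyadic $h$ with $(K-1)h\ge Cu$. By Lemma 1, rounding $f^*$ to cell centers gives a state in every bag.

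Moving all points within their cells changes $\sqrt U$ by $O(h)$, with a constant independent of $K$. Therefore the output satisfies $\sqrt U\le u+O(u/K)$. A sufficiently large $K$ gives the factor $1+\varepsilon$. If $u=0$, the finest grid gives $\sqrt U=O(h_{\min})$, which forces $U=0$.

For one-to-one maps, color coding [15] constructs in time $O(S\log S)$ a family of $O(\log S)$ colorings $\mathcal S\to V$ such that, for each injective $f$, some coloring gives $f(v)$ the color $v$ for all $v$. Run the algorithm for each coloring, restricting every vertex to its own color. □

**Proof of Lemma 3.** By (2), each $\xi_{uv}$ can be read at either endpoint, so it lies in $\Gamma(X)$. A flex annihilated by all these forms is the sum of a flex supported on $X$ and a flex supported on $\bar X$. Both are annihilated by $\Gamma(X)$. This proves the first assertion.

Let $e=uv$ have no fixed endpoint, with $u\in X$ and $v\in\bar X$. Then some flex supported on $X$ moves $u$, and some flex supported on $\bar X$ moves $v$.

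We first show that $e\in E_0$. Otherwise $e$ belongs to a minimal dependent set of edges. By Laman's theorem [16], this set forms an infinitesimally rigid subgraph with at least four vertices. A flex vanishing at two of these vertices vanishes at all of them. One side of the cut contains two of them, which contradicts the existence of one of the two flexes.

Now consider the system on $X$ consisting of the edge rows of $E_0$ inside $X$, together with one slider for each crossing edge of $E_0$, in the direction of that edge. Its solutions are the flexes supported on $X$. If the slider of $e$ were spanned by the other rows, (D1) and (D2) would force $x_u=0$ in every solution. This is not so. Hence we can give this slider the value 1 and all other rows the value 0.

Do the same on $\bar X$. The two assignments form a flex with $\xi_e=1$ and $\xi_{e'}=0$ for every other crossing edge $e'\in E_0$. The forms of the edges without a fixed endpoint are therefore independent in $\Gamma(X)$. □

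**Proof of Lemma 4.** Suppose first that every set $Y$ with $|Y|\ge2$ and $\lambda(Y)\le k$ splits into two nonempty sets with $\lambda\le k$. Starting from $V$, we obtain a binary tree with leaf set $V$ whose edges define cuts with $\lambda\le k$.

Label each tree edge by the vertices fixed by its cut, together with both endpoints of every crossing edge that has no fixed endpoint. Each of these endpoints adds at most one dimension to $\Gamma$. By Lemma 3, every label has $\rho\le3k$. Let the bag at a node be the union of the incident labels, with $v$ added at leaf $v$. Every bag has $\rho\le9k$.

We check that this is a tree decomposition. A vertex $u$ is fixed exactly when $L_{\{u\}}$ is spanned by the coordinates on the opposite side. So it remains fixed as the tree edge moves toward leaf $u$. Suppose instead that $u$ is in a label because a crossing edge $uv$ has no fixed endpoint. As the tree edge moves toward leaf $u$, the vertex $v$ remains unfixed, so $u$ remains in the label. Thus the bags containing $u$ form a subtree.

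For $uv\in E$, every label on the path between the two leaves contains $u$ or $v$. Hence their subtrees meet. We conclude that $w\le9k$, a contradiction.

Some set $Y$ with $|Y|\ge2$ and $\lambda(Y)\le k$ therefore has no such split. Moving one vertex changes $\lambda$ by at most 2, so $\lambda(Y)\ge k-1$. Choose a basis of $\Gamma(Y)$ consisting of forms $\xi_e$, and locate each at the endpoint of $e$ in $Y$. Let $Z$ be the set of locations. At most two basis forms share a location, so $|Z|\ge(k-1)/2$.

Given $X$, let $n_1$ and $n_2$ count the basis forms located in $X$ and in $\bar X$. The form of an edge leaving $Y\cap X$ belongs either to $\Gamma(X)$ or to $\Gamma(Y)\cap L_X$. In the second case, expand it in the basis. The part located in $\bar X$ lies in $L_X\cap L_{\bar X}=\Gamma(X)$. By Lemma 3 and symmetry,

$$\lambda(Y\cap X)\le n_1+\lambda(X),\qquad \lambda(Y\setminus X)\le n_2+\lambda(X).$$

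If $\lambda(X)<\min(|Z\cap X|,|Z\setminus X|)$, then both parts are nonempty and have $\lambda\le n_1+n_2\le k$. This contradicts the choice of $Y$. □

**Proof of Lemma 5.** *Step 1: Two bases.* At every vertex take three sliders with pairwise independent directions. As elements of $F^*$, they represent a matroid with rank function $r$. Let $\hat A$ and $\hat B$ be the sliders at $A$ and at $B$.

Given a partition of the sliders separating $\hat A$ from $\hat B$, assign each vertex to the side holding at least two of its sliders. Two sliders span both coordinates. So the ranks of the two sides sum to at least $\rho(V)+m$.

Tutte's linking theorem [21] states that, under this condition, there is a set $I$ of other sliders with

$$r(\hat A\cup I)+r(\hat B\cup I)-r(\hat A\cup\hat B\cup I)-r(I)\ge m.$$

We may take $I$ independent. Extend it greedily through $\hat A$ and then $\hat B$. Separately, extend it through $\hat B$ and then $\hat A$. The two extensions have the same span, so the same further sliders complete them to bases $\beta_1,\beta_2$ of $F^*$. These bases agree outside $A\cup B$, and $\beta_1$ has at least $m$ more sliders on $A$ than $\beta_2$.

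*Step 2: Disjoint paths.* The edge rows together with either basis form a nonsingular square matrix. A nonzero term of its determinant assigns each row to one of its vertices, so that every vertex *owns* two rows. Direct each edge away from its owner, and regard each slider as an arc to a point outside $V$.

Every nonempty $Y\subseteq V$ has at least two leaving arcs. Indeed, the edge rows inside $Y$ are independent and vanish on translations, so there are at most $2|Y|-2$ of them.

Take the edges directed differently for the two bases, with their directions from $\beta_1$. In this digraph, outdegree minus indegree at a vertex is its number of $\beta_2$-sliders minus its number of $\beta_1$-sliders. Flow decomposition gives $m$ arc-disjoint paths from $B$ to $A$ that can be continued by distinct $\beta_1$-sliders. Every vertex lies on at most two of these paths. By Menger's theorem, there are at least $m/2$ vertex-disjoint directed paths $P_i$ from $B$ to vertices $u_i\in A$ carrying a $\beta_1$-slider.

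From now on we use only the orientation and sliders of $\beta_1$.

*Step 3: Enlarging the paths.* A *strand* is a tree directed toward $u_i$, together with one slider at $u_i$. An arc is *unused* if it belongs to no strand. We replace the paths by vertex-disjoint strands containing their vertices, such that

$$\text{every nonempty set meeting at most one strand has an unused leaving arc.} \tag{3}$$

Begin with the paths as strands, and rebuild them one at a time. For strand $i$, let $V_i$ be the set of vertices in no other strand. Discard its edges, keeping the vertex set $R=\{u_i\}$ and the slider. Let $\delta(Y)$ count the unused arcs leaving $Y$. We maintain $\delta(Y)\ge1$ for all nonempty $Y\subseteq V_i$, which holds initially. Call such a set *tight* if $\delta(Y)=1$.

While some arc goes from $V_i\setminus R$ to $R$, we add one such arc and its tail to the strand. If no tight set has a vertex outside $R$, any choice preserves the invariant.

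Otherwise, take a minimal tight set $Y$ with a vertex outside $R$. At least two arcs leave $Y\setminus R$, all of them unused, and at most one of them leaves $Y$. So there is an arc $v\to u$ from $Y\setminus R$ to $Y\cap R$. Suppose that it leaves a tight set $Y'$. Submodularity gives

$$\delta(Y\cap Y')+\delta(Y\cup Y')\le2.$$

Then $Y\cap Y'$ is tight, contains $v$, and omits $u$, contradicting minimality. We may therefore add $v\to u$.

When the process stops, $R$ contains all vertices of $P_i$. Rebuilding a later strand only enlarges its vertex set and changes only arcs owned by its vertices. Hence (3) holds at the end.

*Step 4: Directions.* Give all arcs of strand $i$, including its slider, one rational direction $\nu_i$. Give each unused slider its own rational direction. Choose all these directions pairwise independent. Give the unused edges algebraically independent slopes.

We claim that the resulting square system is nonsingular. By row operations along each strand, replace the strand row owned by each of its vertices $v$ with the slider $\langle\nu_i,x_v\rangle$.

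Suppose that $\mathcal R$ is a minimal dependent set of rows, and let $Y$ be the set of vertices it involves. By minimality, its edge rows connect $Y$. By (D2), its span contains both coordinates of $x_u-x_v$ for each of these edges. If its sliders have $t$ distinct directions, then

$$\operatorname{rank}\mathcal R\ge2(|Y|-1)+\min(2,t).$$

Also $|\mathcal R|=2|Y|-o$, where $o$ counts the rows owned by $Y$ and omitted from $\mathcal R$. Each strand meeting $Y$, and each unused arc leaving $Y$, contributes a separate unit to $t+o$. There are at least two contributions. This follows from (3) if $Y$ meets one strand, and from Step 2 if it meets none. Hence $\operatorname{rank}\mathcal R\ge|\mathcal R|$, a contradiction.

The determinant is thus a nonzero polynomial in the free slopes, and we can choose rational values at which it is nonzero. On the resulting $F(\theta)$, the value $\langle\nu_i,x_v\rangle$ is constant along strand $i$. It is a wire between the ends of $P_i$. These wires are independent by nonsingularity. □

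**Proof of Lemma 6.** Take $Z$ from Lemma 4, with $n=|Z|=\Omega(w)$. All constants in this proof are absolute.

We build a multigraph $H$ on $Z$, starting with no edges. As long as some partition of $Z$ has both parts of size at least $n/4$ and fewer than $n/64$ crossing edges, apply Lemma 5 to it. Add the resulting matching, which has at least $n/8$ edges.

To bound the number $s$ of rounds, we use the entropy argument of [23]. Each vertex of $Z$ holds a distribution on $Z$, initially concentrated on itself. Matched vertices replace their distributions by their average.

For the partition chosen in a round, the total mass held on the side opposite to its origin is less than $n/64$, because each earlier crossing edge increased it by at most 1. At most $n/16$ vertices therefore hold more than $1/4$ of such mass. So at least $n/16$ of the new pairs have distributions at total variation distance at least $1/2$. By Pinsker's inequality, averaging such a pair increases the sum of their entropies by at least $1/4$. No pair loses entropy, and the total is at most $n\ln n$. Hence $s\le64\ln n$.

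The final graph has degree at most $s$. Suppose that deleting $\sigma$ vertices leaves components of size at most $2n/3$. We can group these components and the deleted vertices into two parts of size at least $n/3$, with at most $\sigma s$ crossing edges. Thus $\sigma\ge n/(64s)$.

By [24], an $n$-vertex graph with no $K_t$ minor has such a separator of size $O(t\sqrt{n\log n})$. Therefore $H$ has a $K_{q+1}$ minor with $q=\Omega(\sqrt n/\log^{3/2}n)$. This gives the required bound on $q/s$.

For $a\le q$, let $H_a$ consist of a spanning tree of branch set $a$ and one edge from it to each later branch set. These are edge-disjoint connected subgraphs, each with at least one edge, and any two share a vertex.

Let $\boldsymbol\theta_0=(\theta^1,\dots,\theta^s)$ be the directions used in the rounds. The edges of $H$ are independent wires on $\prod_iF(\theta^i)$. For each $a$, impose $|E(H_a)|-1$ local equations, between incident wires, that make all wires of $H_a$ equal. Let $y_a$ be one of these wires, read at one endpoint. The equations and the forms $y_a$ are independent. Complete them to a basis of the dual space using velocity coordinates, and require the added coordinates to vanish.

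The edge rows, the local equations, and the forms $y_a$ now make a square system that is nonsingular at $\boldsymbol\theta_0$. Keep the local forms and equations fixed, and let the edge directions $\boldsymbol\theta$ vary. Generically the system remains nonsingular, and its solution is linear in $y=(y_1,\dots,y_q)$ with coefficients rational in $\boldsymbol\theta$.

For each ordered pair $(a,c)$, including $a=c$, choose a vertex common to $H_a$ and $H_c$. It carries two local forms that equal $y_a$ and $y_c$ at $\boldsymbol\theta_0$. For general directions, write them as $\langle\mu_{ac}(\boldsymbol\theta),y\rangle$ and $\langle\mu'_{ac}(\boldsymbol\theta),y\rangle$. The $q^2$ tensors

$$\mu_{ac}(\boldsymbol\theta)\otimes\mu'_{ac}(\boldsymbol\theta')$$

form the standard basis of $\mathbb R^q\otimes\mathbb R^q$ at $(\boldsymbol\theta_0,\boldsymbol\theta_0)$. They therefore form a basis generically, and also generically on the diagonal. Expanding the standard tensors in this basis gives the sums in assertion 2.

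These conditions are unchanged by rescaling edge directions. By (D1), they hold generically for directions that come from templates. □

**Proof of Theorem 2.** We reduce from 3-SAT. Storing data in the coefficients of monomials follows real interference alignment [25]. Testing equalities by squaring and guessing the summands follows [26].

*Step 1: Fixed data.* Take $s$, $q$, and the local forms and equations from Lemma 6. Regard the $2T$ coordinates of a template $z$ as indeterminates. Choose polynomial vectors $g_1(z),\dots,g_r(z)$ forming a basis of the solutions of (2) over $\mathbb Q(z)$, and let $D$ bound their degrees.

Choose a multiple $N$ of $s$ so large that $M=N^{2T}$ satisfies

$$(N+D)^{2T}\le2M,\qquad M\ge2sq,\qquad M\ge2T.$$

Choose $M$ rational templates, called *nodes*, and group them into $M/s$ blocks of size $s$. We require that:

- polynomials of degree less than $N$ in each variable interpolate arbitrary values at the nodes;
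- the $g_i$ form a basis of the flex space at every node;
- Lemma 6 applies to every block and to every ordered pair of blocks, equal or not.

Each requirement holds generically, so such nodes exist. None of these data depends on the formula.

*Step 2: Registers.* Divide the $m$ clauses into $q$ groups of size at most $\lceil m/q\rceil$. For each variable, list the groups in which it occurs. Consecutive groups in the list must agree on its value. Each group takes part in at most $6\lceil m/q\rceil$ such one-bit agreements.

Put $\ell=\lceil12s\lceil m/q\rceil/M\rceil$ and $Q=2^\ell$. Give group $a$ one register $y_{j,a}\in\{0,\dots,Q-1\}$ for each block $j$. Pack the bits shared by each pair of groups into registers of both groups. A group needs at most

$$q+6\lceil m/q\rceil/\ell\le M/s$$

registers. Set any remaining registers to zero.

Call the contents of a group's registers *valid* if they arise from an assignment satisfying its clauses. The formula is satisfiable exactly when there are valid contents with

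$$\Phi=\sum(y_{j,a}-y_{j',c})^2=0,$$

where the sum runs over the pairs of registers that must agree.

Identify $y_{j,a}$ with the form $y_a$ on the space $W$ of block $j$. All registers of a group are then read at one vertex. By Lemma 6, on the product of these spaces we have $\Phi=\sum_v\Phi_v$, where $\Phi_v$ is a rational quadratic form in the velocities of $v$ at the nodes. Only finitely many forms $\Phi$ can occur, so these coefficients and their denominators are bounded.

*Step 3: Polynomials.* Register contents determine a flex at every node. Interpolating their coordinates in the basis $g_i$ gives a polynomial flex

$$x(z)=\sum_i u_i(z)g_i(z)$$

with those values. It has degree less than $N+D$ in each variable. Its coefficients are fixed rational linear functions of the registers. So they have a fixed common denominator and absolute value at most $C_1Q$, for a constant $C_1$.

Call an $\mathbb R^2$-valued polynomial *admissible* if it obeys these degree and coefficient bounds. There are $O(Q^{4M})$ admissible polynomials, and each $\Phi_v$ takes $O(Q^2)$ values on them. We create an instance for each of the $O(Q^{2T})$ tuples $(t_v)$ of such values with $\sum_vt_v=0$.

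In this instance, let $\mathcal A_v$ consist of the admissible polynomials whose values at the nodes:

- satisfy the local equations at $v$ in every block;
- give valid contents to every group read at $v$;
- satisfy $\Phi_v=t_v$.

Discard the instance if some $\mathcal A_v$ is empty. The formula is satisfiable if and only if, in some instance, there are $x_v\in\mathcal A_v$ such that

$$P_{uv}(z):=\langle z_u-z_v,\;x_u(z)-x_v(z)\rangle\equiv0\qquad(uv\in E). \tag{4}$$

The forward direction is the interpolation above. Conversely, (4) gives a flex at each node, and the local equations place each block in its space $W$. The registers are valid, and $\Phi=\sum_vt_v=0$.

*Step 4: The template.* Fix a rational $p^0\in\mathcal U$ whose pairwise distances are nonzero and distinct. Put $e=N+D+1$ and $R=C_2Q$, where $C_2$ is a large integer constant. Define the $2T$ coordinates of $p$ by

$$p=p^0+\big(R^{-1},R^{-e},R^{-e^2},\dots,R^{-e^{2T-1}}\big).$$

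For large $m$, we have $p\in\mathcal U$.

Suppose that admissible polynomials give a nonzero $P_{uv}$. Expanded about $p^0$, it has degree less than $e$ in each variable, and coefficients of size $O(Q)$ with a fixed denominator. Distinct monomials become distinct powers of $1/R$ at $p$. For large $C_2$, the lowest nonzero term is more than twice the sum of the others in absolute value. Hence

$$|P_{uv}(p)|\ge\gamma,\qquad\text{where }\gamma=Q^{-O(1)}. \tag{5}$$

*Step 5: The scene.* Let $\eta=2^{-C_3m}$ for a large integer constant $C_3$, and put

$$\mathcal S=\bigcup_{v\in V}\{p_v+\eta\,x(p):x\in\mathcal A_v\}.$$

The scene consists of one cluster of radius $O(\eta Q)$ around each $p_v$. All coordinates have $O(m)$ bits.

If $U(f)$ is below a small positive constant, distinctness of the distances forces each edge $uv$ to be mapped to the clusters of $u$ and $v$, in some order. A vertex of degree at least two must then go to its own cluster. By connectivity, every vertex does.

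For a map $f(v)=p_v+\eta x_v(p)$, we have

$$|f(u)-f(v)|^2-|p_u-p_v|^2=2\eta P_{uv}(p)+O(\eta^2Q^2).$$

If (4) has a solution, it gives a one-to-one map with $\sqrt U=O(\eta^2Q^2)$. Otherwise, (5) shows that every map has $\sqrt U=\Omega(\eta\gamma)$. For large $C_3$, the ratio of the second bound to the first tends to infinity with $m$. Any constant-factor approximation therefore distinguishes the two cases.

*Step 6: Running time.* Put $\Xi=2^{12sm/q}$, so that $Q^M=O(\Xi)$. There are $O(\Xi)$ instances, each with $S=O(\Xi^4)$. Validity is tested by trying $O(2^{3m/q})$ assignments, so each instance is built in time $\Xi^5m^{O(1)}$.

The assumed algorithm thus decides 3-SAT in time $\Xi^{4\alpha+6}m^{O(1)}$. ETH implies $12s(4\alpha+6)/q\ge c_0$, that is,

$$\alpha\ge\frac{c_0q}{48s}-\frac32.$$

Lemma 6 completes the proof. □

## Appendix B

We illustrate the definition in the plane.

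**Rigid and hinged patterns.** A generically rigid graph has $\rho(V)=3$, so one bag gives width 3. Theorem 1 then has exponent 2, whatever the treewidth and whether or not the graph is globally rigid. If rigid graphs are hinged at single vertices in a tree pattern, one bag per part again gives width 3. Here both the treewidth and $\rho(V)$ can be arbitrarily large. For a ring of hinged parts, adding one fixed hinge to every bag gives width at most 5.

**A sparse hard pattern.** Subdivide every edge of $K_n$ once. Say that an original vertex *touches* itself, and that a subdivision vertex touches its two neighbors. In any tree decomposition, the bags containing a vertex that touches a given original vertex form a subtree. These $n$ subtrees meet pairwise, so some bag belongs to all of them.

From this bag, choose successively at least $n/2$ vertices, each touching an original vertex not touched before. Any velocity of one original vertex extends to a flex that moves only vertices touching it. So each chosen vertex can be moved while the earlier ones stay still. Thus $w\ge n/2$.

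By Theorem 2, these sparse models have unbounded exponent under ETH. Adding all the missing edges reduces their width to 3.

## References

[1] T.S. Caetano, T. Caelli, D. Schuurmans, and D.A.C. Barone, "Graphical Models and Point Pattern Matching," *IEEE Trans. PAMI*, vol. 28, 2006.

[2] J.J. McAuley, T.S. Caetano, and M.S. Barbosa, "Graph Rigidity, Cyclic Belief Propagation and Point Pattern Matching," *IEEE Trans. PAMI*, vol. 30, 2008.

[3] Y. Amit and A. Kong, "Graphical Templates for Model Registration," *IEEE Trans. PAMI*, vol. 18, 1996.

[4] P.F. Felzenszwalb and D.P. Huttenlocher, "Pictorial Structures for Object Recognition," *Int'l J. Computer Vision*, vol. 61, 2005.

[5] D.E. Cardoze and L.J. Schulman, "Pattern Matching for Spatial Point Sets," *Proc. FOCS*, 1998.

[6] N. Fischer, "Deterministic Sparse Pattern Matching via the Baur-Strassen Theorem," arXiv:2310.11913.

[7] E. Arias-Castro and S. Vishwanath, "Stability of Sequential Lateration and of Stress Minimization in the Presence of Noise," arXiv:2310.10900.

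[8] M. Grohe, "The Complexity of Homomorphism and Constraint Satisfaction Problems Seen from the Other Side," *J. ACM*, vol. 54, 2007.

[9] D. Marx, "Can You Beat Treewidth?" *Theory of Computing*, vol. 6, 2010.

[10] V. Chandrasekaran, N. Srebro, and P. Harsha, "Complexity of Inference in Graphical Models," *Proc. UAI*, 2008.

[11] D. Marx, "Tractable Hypergraph Properties for Constraint Satisfaction and Conjunctive Queries," *J. ACM*, vol. 60, 2013.

[12] R. Impagliazzo, R. Paturi, and F. Zane, "Which Problems Have Strongly Exponential Complexity?" *J. Computer and System Sciences*, vol. 63, 2001.

[13] C. Raphael, "Coarse-to-Fine Dynamic Programming," *IEEE Trans. PAMI*, vol. 23, 2001.

[14] S. Basu, R. Pollack, and M.-F. Roy, "On the Number of Cells Defined by a Family of Polynomials on a Variety," *Mathematika*, vol. 43, 1996.

[15] N. Alon, R. Yuster, and U. Zwick, "Color-Coding," *J. ACM*, vol. 42, 1995.

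[16] G. Laman, "On Graphs and Rigidity of Plane Skeletal Structures," *J. Eng. Math.*, vol. 4, 1970.

[17] W. Whiteley, "The Union of Matroids and the Rigidity of Frameworks," *SIAM J. Discrete Math.*, vol. 1, 1988.

[18] I. Streinu and L. Theran, "Slider-Pinning Rigidity: A Maxwell–Laman-Type Theorem," *Discrete and Computational Geometry*, vol. 44, 2010.

[19] N. Katoh and S. Tanigawa, "Rooted-Tree Decompositions with Matroid Constraints and the Infinitesimal Rigidity of Frameworks with Boundaries," *SIAM J. Discrete Math.*, vol. 27, 2013.

[20] S. Oum and P. Seymour, "Approximating Clique-Width and Branch-Width," *J. Combinatorial Theory B*, vol. 96, 2006.

[21] W.T. Tutte, "Menger's Theorem for Matroids," *J. Research Nat'l Bureau of Standards*, vol. 69B, 1965.

[22] L. Lovász, "On Two Minimax Theorems in Graph," *J. Combinatorial Theory B*, vol. 21, 1976.

[23] R. Khandekar, S. Khot, L. Orecchia, and N.K. Vishnoi, "On a Cut-Matching Game for the Sparsest Cut Problem," technical report, Univ. of California, Berkeley, 2007.

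[24] S. Plotkin, S. Rao, and W.D. Smith, "Shallow Excluded Minors and Improved Graph Decompositions," *Proc. SODA*, 1994.

[25] A.S. Motahari, S. Oveis-Gharan, M.A. Maddah-Ali, and A.K. Khandani, "Real Interference Alignment: Exploiting the Potential of Single Antenna Systems," *IEEE Trans. Information Theory*, vol. 60, 2014.

[26] A. Abboud, K. Lewi, and R. Williams, "Losing Weight by Gaining Edges," *Proc. ESA*, 2014.
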